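\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\SetKwInput{KwAssumes}{Assumes}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}_{\mathrm{cap}}}
\newcommand{\NCLP}{\mathrm{NCLP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\operatorname{val}}

\title{Distribution-Free Performance Limits\\ for Dynamic Boundary Guarding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely a causal policy can approach non-causal performance in dynamic boundary guarding. Targets cross a rectangle of width $W$ and length $L$ at speed $v$, and unit speed vehicles try to capture them before they pass the far edge, called the deadline. For one vehicle, $v\geq1$ and uniform Poisson arrivals, Smith, Bopardikar and Bullo bounded the relative loss against the best non-causal policy on the deadline by $vW/L$. They suggested that $W$ might be replaced by a number below $W/3$. We allow any stationary ergodic arrival process, randomized policies and any number of vehicles, and we consider two benchmarks. Against theirs, for $v\geq1$ and $L>vW$, the least worst-case loss lies between $vW/(2L+6vW)$ and $vW/(2L-2vW)$. Thus the best distribution-free constant in long environments is exactly $W/2$. Against non-causal vehicles that may leave the deadline, the worst-case loss does not vanish as $L\to\infty$, for any $v>0$. For $v\geq2$ the best ratio to this benchmark lies between $1-1/v-vW/L$ and $1-1/v+(2+4\ln v)/v^3$. Our guarantees cover Poisson arrivals, but our hard examples are not Poisson.
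\end{abstract}

\section{Introduction}

A vehicle that defends a perimeter must commit to its motion before it has seen all of the intruders. Earlier detection should reduce the cost of this ignorance, and a designer needs to know by how much. Since intruders can coordinate, the answer should not depend on their arriving independently of one another. In this paper we determine how much early detection can guarantee when targets translate toward a line segment.

The problem is due to Smith, Bopardikar and Bullo~\cite{SBB}. Targets (or demands) appear on one edge of a $W\times L$ rectangle and move at speed $v$ toward the opposite edge, the deadline. A policy $P$ is scored by the fraction $\F(P)$ of demands that it captures. For $v\geq1$ and uniform Poisson arrivals, Theorem~IV.6 of~\cite{SBB} compares the Longest Path (LP) policy with its non-causal version:
\begin{equation}\label{eq:source}
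\F(\mathrm{LP})\geq\Big(1-\frac{vW}{L}\Big)\F(\NCLP).
\end{equation}
Remark~IV.7 there suggests that $W$ might be replaced by some $d<W/3$, since $W/3$ is the mean distance between two uniform points of the deadline. A similar bound for a circular perimeter appears in~\cite{BB}, and the value of sensing range in a Poisson field of rewards is studied in~\cite{MK}.

Worst-case arrivals have been treated by competitive analysis. Results for linear and conical environments~\cite{BTB,cone} identify parameters for which a finite ratio, or a ratio of $1$, $2$ or $4$, is attainable. The whack-a-mole problem~\cite{moles} concerns stationary requests that expire. The closest general theory is that of benefit task systems, where Jayram et al.~\cite{JKKSS} obtain a relative loss of order $1/\ell$ with a lookahead of $\ell$ steps. The standard device of replanning periodically, with a random or averaged phase (see also~\cite{LLWA}), pays for one change of state per period. On the deadline this gives the factor in~\eqref{eq:source} again.

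\paragraph*{Contributions}
We consider randomized causal policies for $m\geq1$ vehicles, and their worst-case ratio to a non-causal benchmark over all stationary ergodic arrival processes. Let $\rho_{\NCLP}$ be the best such ratio when the benchmark stays on the deadline, as it does in~\eqref{eq:source}. For $v\geq1$ and $L>vW$ we prove
\begin{equation}\label{eq:main1}
1-\frac{vW}{2(L-vW)}\leq\rho_{\NCLP}\leq1-\frac{vW}{2(L+3vW)}.
\end{equation}
So in long environments the loss in~\eqref{eq:source} can be halved without the Poisson assumption, and in this generality it cannot be reduced further. The guarantee comes from a new Tilted Longest Path policy, and exceeds the factor in~\eqref{eq:source} whenever $L>2vW$. The upper bound applies even to causal policies that know the arrival law and leave the deadline.

Next, let $\rho_{\OPT}$ be the best ratio when the benchmark may move anywhere in the rectangle. For each $v>0$ we show that $\rho_{\OPT}$ is bounded away from one, uniformly in $L$, $W$ and $m$. For $v\geq2$ we prove
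\begin{equation}\label{eq:main2}
1-\frac1v-\frac{vW}{L}\leq\rho_{\OPT}\leq1-\frac1v+\frac{2+4\ln v}{v^3}.
\end{equation}
Hence no policy is asymptotically optimal as $L\to\infty$ in a distribution-free sense. The examples behind both upper bounds have dependent arrivals. They do not decide whether $d<W/3$ is possible for uniform Poisson arrivals.

Section~\ref{sec:form} states the model, and Section~\ref{sec:prelim} proves two combinatorial lemmas. Sections~\ref{sec:deadline} and~\ref{sec:free} establish~\eqref{eq:main1} and~\eqref{eq:main2}, respectively.

\section{Problem Formulation}\label{sec:form}

The environment is $[0,W]\times[0,L]$, with the generator at height $0$ and the deadline at height $L$. Put $\tau:=L/v$. A demand $(x,u)$ arrives at time $u\geq0$ and occupies the point $(x,v(t-u))$ for $u\leq t\leq u+\tau$. It is captured if a vehicle meets it during this interval, and it escapes otherwise. There are $m$ vehicles of speed at most one, which may share a location.

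For a vehicle at $(X(t),Y(t))$, define its \emph{label}
\[
U(t):=t-Y(t)/v.
\]
The vehicle meets the demand $(x,u)$ exactly when $(X,U)=(x,u)$. We will often use
\begin{equation}\label{eq:label}
t-\tau\leq U(t)\leq t,\qquad |\dot U|\leq1+1/v.
\end{equation}

\paragraph*{Arrival Process}
An arrival process is \emph{admissible} if it is the restriction to $u\geq0$ of a point process that is stationary and ergodic in time, with rate $0<\lambda<\infty$. Our examples consist of independent, identically distributed \emph{episodes} of a fixed duration, shifted by a uniformly random fraction of that duration. Such processes are admissible. When analyzing them we condition on the shift.

\paragraph*{Causal Policy}
Under a causal policy the vehicles start on the deadline. Their motion up to time $t$ is determined by the arrivals up to time $t$ and by an independent random seed. Let $n_{\mathrm{capt}}(t)$ and $n_{\mathrm{esc}}(t)$ count captures and escapes. As in~\cite{SBB}, the capture fraction is
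\begin{align*}
\F(P)&:=\limsup_{t\to\infty}\E\Big[\frac{n_{\mathrm{capt}}(t)}{n_{\mathrm{capt}}(t)+n_{\mathrm{esc}}(t)}\Big]\\
&\phantom{:}=\limsup_{t\to\infty}\frac{\E[n_{\mathrm{capt}}(t)]}{\lambda t}.
\end{align*}
The equality holds because $(n_{\mathrm{capt}}+n_{\mathrm{esc}})/(\lambda t)\to1$ in $L^1$, by the ergodic theorem.

\paragraph*{Non-causal Policies}
Let $N_{\OPT}(T)$ be the largest number of the demands arriving in $[0,T]$ that $m$ vehicles can capture, with full knowledge and free initial positions. Let $N_{\NCLP}(T)$ be the same maximum for vehicles that stay on the deadline. For $B\in\{\NCLP,\OPT\}$ set
\[
\F(B):=\lim_{T\to\infty}\frac{\E[N_B(T)]}{\lambda T},
\]
which exists by subadditivity. For $m=1$ and $v\geq1$, NCLP is the Non-causal Longest Path policy of~\cite{SBB}. The two benchmarks can be far apart (Remark~\ref{rem:differ}).

\paragraph*{Problem Statement}
Given $v$, $W$, $L$ and $m$, we seek
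\[
\rho_B:=\sup_P\,\inf\frac{\F(P)}{\F(B)},
\]
where $P$ ranges over causal policies and the infimum is over admissible processes.

\section{Preliminary Combinatorial Results}\label{sec:prelim}

We order $\real^m$ componentwise and write $\vee$ and $\wedge$ for the componentwise maximum and minimum. A \emph{sublattice} is a nonempty set closed under both. A function $f$ on a sublattice is \emph{supermodular} if
\[
f(y\vee y')+f(y\wedge y')\geq f(y)+f(y').
\]
If $y$ and $y'$ maximize such a function, then so do $y\vee y'$ and $y\wedge y'$.

\subsection{Uncrossing Paths on the Deadline}

A \emph{configuration} is a vector $y\in[0,W]^m$ whose coordinates are in nondecreasing order. A \emph{team path} on $[t,t']$ is a map $\gamma$ from $[t,t']$ to the configurations whose coordinates are $1$-Lipschitz. It \emph{meets} the demand $(x,u)$ if $t<u\leq t'$ and $\gamma_i(u)=x$ for some $i$. Its value $\val(\gamma)$ is the number of demands that it meets.

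Sorting coordinates preserves the Lipschitz property. Team paths therefore describe all motions along the deadline, with $\gamma(u)$ giving the vehicle positions at time $u+\tau$.

\begin{lemma}[Uncrossing]\label{lem:uncross}
If $\gamma$ and $\gamma'$ are team paths on the same interval, then so are $\gamma\vee\gamma'$ and $\gamma\wedge\gamma'$, and
\[
\val(\gamma\vee\gamma')+\val(\gamma\wedge\gamma')\geq\val(\gamma)+\val(\gamma').
\]
\end{lemma}
\begin{proof}
Maxima and minima preserve the ordering and the Lipschitz property. A demand met by one of $\gamma,\gamma'$ is met by at least one of the new paths. Suppose that it is met by both, say $\gamma_i(u)=x=\gamma'_j(u)$ with $i\leq j$. Then $\gamma'_i(u)\leq x\leq\gamma_j(u)$, so $(\gamma\vee\gamma')_i(u)=x=(\gamma\wedge\gamma')_j(u)$. Thus both new paths meet it.
\end{proof}

\subsection{Maximization under a Random Tilt}

The next lemma shows how to nearly maximize an unknown function whose increments lie between those of two known functions. Random linear perturbations of an objective are familiar in online learning~\cite{KV} and in one-dimensional online optimization~\cite{RBG}. The monotone choice of maximizers in the proof is an idea of Topkis~\cite{Topkis}.

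\begin{lemma}[Random tilt]\label{lem:tilt}
Let $f_0$, $f_1$ and $\Psi$ be supermodular functions on a sublattice of $\real^m$, each taking finitely many values. Suppose that $\Psi-f_0$ and $f_1-\Psi$ are nondecreasing, and that $s:=f_1-f_0$ satisfies $\max s-\min s\leq D$. Let $\theta$ be uniform on $[0,1]$, and let $y(\theta)$ maximize $f_\theta:=(1-\theta)f_0+\theta f_1$. Then
\[
\E[\Psi(y(\theta))]\geq\max\Psi-D/4.
\]
\end{lemma}
\begin{proof}
The function $\theta\mapsto\max f_\theta$ is convex and piecewise linear. Let its breakpoints in $(0,1)$ be $\theta_1<\dots<\theta_n$, and put $\theta_0=0$ and $\theta_{n+1}=1$. For $\theta\in(\theta_i,\theta_{i+1})$ the set $M_i$ of maximizers does not depend on $\theta$. Its elements also maximize $f_{\theta_i}$ and $f_{\theta_{i+1}}$, and both $f_0$ and $s$ are constant on it. Write $s_i$ for the value of $s$ on $M_i$.

The function $\Psi$ is constant on $M_i$ as well. Indeed, if $y,y'\in M_i$, then $y\wedge y'\in M_i$. Since $s$ is the sum of the nondecreasing functions $\Psi-f_0$ and $f_1-\Psi$, each of them takes the same value at $y$, $y\wedge y'$ and $y'$.

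We can choose $y_i\in M_i$ with $y_0\leq\dots\leq y_n$. Given $y_{i-1}$, take any $y\in M_i$ and put $y_i=y\vee y_{i-1}$. This point maximizes $f_{\theta_i}$ and has $s(y_i)\geq s_i$, so it lies in $M_i$. It follows that
\begin{equation}\label{eq:mean}
\E[\Psi(y(\theta))]=\Psi(y_n)-\sum_{i=1}^n\theta_i\big(\Psi(y_i)-\Psi(y_{i-1})\big).
\end{equation}

Let $y^*$ maximize $\Psi$. Put $a_i=y^*\vee y_i$ and $w_i=a_{i-1}\wedge y_i$, so that $y_{i-1}\leq w_i\leq y_i$. Supermodularity gives
\begin{align*}
\Psi(y^*)&\leq\Psi(a_0)+\Psi(y^*\wedge y_0)-\Psi(y_0),\\
\Psi(a_{i-1})&\leq\Psi(a_i)+\Psi(w_i)-\Psi(y_i).
\end{align*}
We have $\Psi(y^*\wedge y_0)\leq\Psi(y_0)$, because $y_0$ maximizes $f_0$ and $\Psi-f_0$ is nondecreasing. Likewise $\Psi(a_n)\leq\Psi(y_n)$, because $y_n$ maximizes $f_1$ and $\Psi-f_1$ is nonincreasing. Adding these inequalities and subtracting~\eqref{eq:mean}, we get
\begin{multline}\label{eq:regret}
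\Psi(y^*)-\E[\Psi(y(\theta))]\\
\leq\sum_{i=1}^n\big(\Psi(w_i)-\theta_i\Psi(y_{i-1})-(1-\theta_i)\Psi(y_i)\big).
\end{multline}
Both $y_{i-1}$ and $y_i$ maximize $f_{\theta_i}$. Since $f_1=f_{\theta_i}+(1-\theta_i)s$ and $f_0=f_{\theta_i}-\theta_is$,
\begin{align*}
\Psi(w_i)-\Psi(y_{i-1})&\leq f_1(w_i)-f_1(y_{i-1})\\
&\leq(1-\theta_i)(s(w_i)-s_{i-1}),\\
\Psi(w_i)-\Psi(y_i)&\leq f_0(w_i)-f_0(y_i)\\
&\leq\theta_i(s_i-s(w_i)).
\end{align*}
So the $i$th term in~\eqref{eq:regret} is at most $\theta_i(1-\theta_i)(s_i-s_{i-1})$. The sum is at most $(s_n-s_0)/4\leq D/4$.
\end{proof}

\section{Benchmark Restricted to the Deadline}\label{sec:deadline}

Here we prove~\eqref{eq:main1}. We first construct an arrival process that is hard for every causal policy, and then give a policy that matches it to first order in $vW/L$.

\subsection{A Forking Stream and an Upper Bound}

In our example a stream of demands splits into two branches, which run along the two side walls. One branch ends, but this becomes visible only after the vehicles have had to choose. The branches zigzag at full speed, so a vehicle cannot recover lost time by leaving the deadline.

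\begin{theorem}[Upper bound against NCLP]\label{thm:fork}
Let $v\geq1$ and $\epsilon>0$. There is an admissible process for which every causal policy $P$ satisfies
\[
\F(P)\leq\Big(1-\frac{vW}{2(L+3vW)}+\epsilon\Big)\F(\NCLP).
\]
\end{theorem}
\begin{proof}
Take an integer $n>m$ and put $\delta=W/(2n+2m-2)$. Let $K$ be the least even integer with $K\delta\geq\tau$, and let $J=6n+K$. Define
\[
\xi_j=\begin{cases}
n-j,&0\leq j\leq n,\\
(j-n)\bmod2,&n\leq j\leq5n+K,\\
j-5n-K,&5n+K\leq j\leq J.
\end{cases}
\]
An episode lasts $J\delta$ and has rows $j=0,\dots,J-1$, where row $j$ arrives at time $j\delta$. In row $j$ the \emph{left branch} has demands at
\[
x=(\xi_j+2i)\delta,\qquad i=0,\dots,m-1.
\]
The \emph{right branch} is its image under $x\mapsto W-x$, and coinciding demands are merged. A fair coin selects one branch to be \emph{cut}: its rows $j>n+K$ are deleted. The other branch \emph{survives}.

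We have $|\xi_{j+1}-\xi_j|=1$ and $\xi_0=\xi_J=n$, and the branches coincide in row $0$. Hence non-causal vehicles on the deadline can always follow the surviving branch. They capture $mJ$ demands per episode.

Now fix a causal policy and one vehicle. Every demand has the form $(k\delta,j\delta)$ with integers $k+j\equiv n\pmod2$. This holds across episodes because $J$ is even. Two demands therefore differ by at least $\delta$ in position or by at least $2\delta$ in arrival time. Since $|\dot X|\leq1$ and $|\dot U|\leq2$, the captures of the vehicle are at least $\delta$ apart in time.

Consider an episode, and measure time from its start. Put $t^*=n\delta+\tau$ and $I=[t^*,t^*+J\delta)$. The intervals $I$ of successive episodes tile the time axis. Let $Z$ be the horizontal distance at time $t^*$ from the vehicle to the wall of the surviving branch. Since $t^*\leq(n+K)\delta$, the position $X(t^*)$ is independent of the coin. Thus
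\begin{equation}\label{eq:Z}
\E[Z]=W/2.
\end{equation}

Put $e=(2m-1)\delta<W/2$. Rows $n$ through $5n+K$ of each branch lie within $e$ of its wall. By~\eqref{eq:label}, no earlier row can be captured during $I$. Let $t_2$ be the first time in $I$ at which the vehicle captures a demand outside this episode's cut branch, or $t^*+J\delta$ if there is none. Let $t_1$ be its last capture time in $[t^*,t_2)$, or $t^*$ if there is none. We claim that
\begin{equation}\label{eq:idle}
t_2-t_1\geq Z-2e.
\end{equation}

Suppose first that $U(t_2)\leq(5n+K)\delta$. By~\eqref{eq:label} we then have $t_2<t^*+J\delta$, so $t_2$ is a capture time and $X(t_2)$ is within $e$ of the surviving wall. The distance of $X(t_1)$ from that wall is either $Z$ or at least $W-e$. This gives~\eqref{eq:idle}.

Suppose instead that $U(t_2)>(5n+K)\delta$. Either $t_1=t^*$ or $t_1$ is a capture on the cut branch, so $U(t_1)\leq(n+K)\delta$. Since $|\dot U|\leq2$, we get $t_2-t_1\geq2n\delta\geq W-e$, and~\eqref{eq:idle} holds again.

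The vehicle captures nothing in $(t_1,t_2)$. Its number of captures in $I$ is therefore at most
\[
J+2-(t_2-t_1)/\delta\leq J+4m-Z/\delta.
\]
Summing over the vehicles and using~\eqref{eq:Z}, we obtain
\[
\frac{\F(P)}{\F(\NCLP)}\leq1-\frac{W/2-4m\delta}{J\delta}.
\]
As $n\to\infty$ we have $\delta\to0$ and $J\delta\to3W+L/v$, which proves the theorem.
\end{proof}

\begin{remark}[Nearly uniform locations]
The theorem rules out the factor $1-vW/(3L)$ as a distribution-free guarantee once $L>6vW$. This remains so if the location of a typical demand must be nearly uniform. Add to each episode $R$ simultaneous demands at independent uniform positions. For $v\geq1$ a vehicle can capture at most one of them, so the bound on the ratio rises by at most $1/J$. As $R\to\infty$, the location law tends to the uniform law in total variation.
\end{remark}

\subsection{The Tilted Longest Path Policy}

Let $\mathbf0=(0,\dots,0)$ and $\mathbf W=(W,\dots,W)$. For a configuration $y$, let $A_t(y)$ be the largest value of a team path on $[t,t+W]$ from $y$ to $\mathbf0$. Let $B_t(y)$ be the largest value of one from $y$ to $\mathbf W$. These functions represent two extreme futures, in which all vehicles are needed at the left wall or at the right wall. The policy plans for a random mixture of the two.

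\begin{algorithm}[h]
\DontPrintSemicolon
\KwAssumes{$L>vW$. Put $H=\tau-W$.}
Draw $t_0$ uniformly from $[-\tau,-W)$, and put $t_j=t_0+jH$. Set $j=0$.\;
At time $t_j+\tau$, let $G_j(y)$ be the largest value of a team path on $[t_j,t_{j+1}]$ from the current configuration to $y$.\;
Draw a fresh uniform $\theta\in[0,1]$. Choose a reachable $y$ maximizing $G_j+(1-\theta)A_{t_{j+1}}+\theta B_{t_{j+1}}$.\;
Follow a team path attaining $G_j(y)$ along the deadline. Increase $j$ by one and go to step 2.\;
\caption{\bf The Tilted Longest Path (TLP) policy}
\end{algorithm}

Steps 2 and 3 use arrivals up to time $t_{j+1}+W=t_j+\tau$, so the policy is causal. For one vehicle, the three functions in step~3 are given by longest paths in the reachability graph of~\cite{SBB}. They can jump only at the points $x\pm(u-t_{j+1})$, where $(x,u)$ is an outstanding demand, so step~3 is a finite search.

\begin{theorem}[Lower bound for TLP policy]\label{thm:tlp}
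If $L>vW$, then for every admissible process
\[
\F(\mathrm{TLP})\geq\Big(1-\frac{vW}{2(L-vW)}\Big)\F(\NCLP).
\]
The same factor holds for the expected number of captures on every fixed finite set of demands.
\end{theorem}
\begin{proof}
Fix a finite set of demands, and let $N$ be the largest value of any team path. Let $V_t(y)$ be the largest value of a team path on $[t,\infty)$ that starts at $y$. By Lemma~\ref{lem:uncross}, the reachable configurations in step~3 form a sublattice, and $G_j$, $A_t$, $B_t$ and $V_t$ are supermodular.

We first show that $V_t-A_t$ and $B_t-V_t$ are nondecreasing. Let $y\leq y'$, let $\alpha$ attain $A_t(y')$, and let $\gamma$ attain $V_t(y)$. On $[t,t+W]$ the path $\alpha\wedge\gamma$ runs from $y$ to $\mathbf0$. The path $\alpha\vee\gamma$ runs from $y'$ to $\gamma(t+W)$, and can be continued along $\gamma$. Lemma~\ref{lem:uncross} yields
\[
A_t(y)+V_t(y')\geq A_t(y')+V_t(y).
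\]
Uncrossing paths that attain $B_t(y)$ and $V_t(y')$ yields, in the same way,
\[
B_t(y')+V_t(y)\geq B_t(y)+V_t(y').
\]
This proves both claims. In particular $B_t-A_t$ is nondecreasing. Since values are nonnegative, its maximum and minimum differ by at most
\[
D_t:=A_t(\mathbf0)+B_t(\mathbf W).
\]

Let $y^j$ be the configuration at time $t_j+\tau$. Apply Lemma~\ref{lem:tilt} with
\[
f_0=G_j+A_{t_{j+1}},\qquad f_1=G_j+B_{t_{j+1}},
\]
and $\Psi=G_j+V_{t_{j+1}}$. The maximum of $\Psi$ is $V_{t_j}(y^j)$. Hence, conditioned on $t_0$ and $y^j$,
\[
\E\big[G_j(y^{j+1})+V_{t_{j+1}}(y^{j+1})\big]\geq V_{t_j}(y^j)-\tfrac14D_{t_{j+1}}.
\]
Since $t_0<-W$, every configuration can be reached by label $0$, so $V_{t_0}(y^0)=N$. Also $V_{t_j}=0$ for large $j$. Summing over $j$ and averaging over $t_0$, we find that the expected number of captures is at least
\begin{equation}\label{eq:tele}
N-\frac14\E\sum_{j\geq1}D_{t_j}\geq N-\frac1{4H}\int_\real D_t\,dt.
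\end{equation}

For fixed $t$, the paths attaining $A_{t+kW}(\mathbf0)$, $k\in\mathbb Z$, join into one team path. Their values thus sum to at most $N$. Integrating over $t\in[0,W]$ gives $\int_\real A_t(\mathbf0)\,dt\leq WN$, and the same bound holds for $B_t(\mathbf W)$. So~\eqref{eq:tele} is at least $(1-W/(2H))N$. This is the claim for finite sets.

For an admissible process, apply this to the demands arriving in $[0,T]$. Up to time $T$, the run on this set agrees with the true run. After time $T$ it captures only demands that arrived in $[T-\tau,T]$, whose expected number is $\lambda\tau$. Dividing by $\lambda T$ and letting $T\to\infty$ completes the proof.
\end{proof}

\begin{remark}[Role of the dimension]
The factor $1/2$ depends on the deadline being one-dimensional. Suppose that one vehicle is confined to a deadline that is a convex body of diameter $W$ and dimension at least two. For any $W'<W$ and any $n$, the body contains points $a_i=a+iw$ and $b_i=b+iw$, $1\leq i\leq n$, with $|a-b|=W'$ and $0\neq w\perp a-b$. Let $K=\lceil\tau/W'\rceil$. At times $0,W',\dots,(K+1)W'$, release demands alternately at all the $a_i$ and at all the $b_i$. In the last row keep only one demand, chosen uniformly.

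A non-causal vehicle captures $K+2$ demands. To do so it must keep the same index $i$ in every row, which a causal vehicle achieves with probability at most $1/n$. Repeat this episode with pauses, and let $n\to\infty$ and $W'\to W$. The worst-case loss is then at least $vW/(L+3vW)$, so the constant $W$ cannot be improved at all.
\end{remark}

\section{Benchmark Free to Leave the Deadline}\label{sec:free}

A vehicle that retreats toward the deadline slows the demands relative to itself. It can then follow a stream that it could not follow at constant height. Room to retreat is a limited resource, and a non-causal vehicle saves it for the best moment. A longer environment gives more warning, but it also gives proportionally more room. We show that the resulting loss persists for every $L$.

\subsection{A Growing Stream and an Upper Bound}

Fix $p\in(0,1)$ with $p\geq1-1/v$, and define
\begin{equation}\label{eq:param}
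\kappa=\frac{(v+1)p}{1-p},\quad b=\frac1\kappa,\quad\sigma=\sqrt{(1+b)^2-v^2b^2}.
\end{equation}
The assumption on $p$ gives $(v-1)b<1$, so $\sigma>0$. Consider a straight flight at unit speed with $\Delta X=\pm\sigma$ and $\Delta Y=vb$. It takes time $1+b$ and raises the label by one. Such flights therefore follow a line of demands with $|dx/du|=\sigma$.

Along this flight, the quantity
\[
\Theta(t):=t+Y(t)
\]
grows by $1+(v+1)b=1/p$. Along every trajectory, $\Theta$ is nondecreasing.

\begin{lemma}[Cost of following a line]\label{lem:cost}
Suppose that a vehicle captures $(x,u)$ and later $(x',u')$, where $|x'-x|=\sigma|u'-u|>0$. Then $\Theta$ grows by at least $|u'-u|/p$ between the two captures.
\end{lemma}
\begin{proof}
Scale the increments so that $|u'-u|=1$. Put $\alpha=\Delta t+\Delta Y$ and $\beta=\Delta t-\Delta Y$. The speed limit gives $\alpha,\beta\geq0$ and $\alpha\beta\geq\sigma^2$. Also
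\[
(v-1)\alpha+(v+1)\beta=2v(u'-u)\leq2v.
\]
Therefore
\[
\psi(\alpha):=\alpha\big(2v-(v-1)\alpha\big)\geq(v+1)\sigma^2.
\]
The straight flight above gives equality, with $\alpha=1/p$. Since $(v-1)/p\leq v$, the function $\psi$ is strictly increasing on $[0,1/p]$. Hence $\alpha\geq1/p$.
\end{proof}

The lemma limits a vehicle to a fraction $p$ of a long, dense zigzag of slope $\sigma$. We let the density of such a zigzag grow geometrically until a random time. Geometric growth with a random end is a standard device in lower bounds for online scheduling; see, for example,~\cite{CF}.

\begin{theorem}[Upper bound against OPT]\label{thm:grow}
Let $v>0$, let $p$ and $\kappa$ be as above, and let $z\in(0,1)$ and $\epsilon>0$. For all $L$, $W$ and $m$ there is an admissible process for which every causal policy $P$ satisfies
\[
\F(P)\leq\Big(\frac{1-(1-p)z}{1-(1-p)z^\kappa}+\epsilon\Big)\F(\OPT).
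\]
\end{theorem}
\begin{proof}
Take positive integers $r<M$ and $N$, and put $h=\tau/r$ and $q=z^{1/r}$. Assume that $r$ is large enough that $2m\sigma h\leq W$ and $\kappa r\geq3$. In the $(x,u)$-plane consider the $m$ zigzags
\[
x=\sigma\operatorname{dist}(u,2h\mathbb Z)+2i\sigma h,\qquad i=0,\dots,m-1.
\]
They lie in strips that are $\sigma h$ apart. The part of a zigzag with $(k-1)h<u\leq kh$ is its $k$th \emph{leg}. This leg carries $N_k=\lceil Nq^{1-k}\rceil$ demands, with arrival times
\[
(k-1)h+lh/N_k,\qquad l=1,\dots,N_k.
\]
An episode lasts $Mh+\tau+L+W$. It contains legs $1,\dots,K$ of every zigzag, where $K\leq M$ is random and
\[
\prob[K\geq k]=q^{k-1},\qquad1\leq k\leq M.
\]
Note that $N\leq N_kq^{k-1}\leq N+1$. All demands of the episode are gone by time $Mh+\tau$, which leaves enough time to reposition the vehicles.

\emph{A non-causal policy.} Assign one vehicle to each zigzag. It begins at the first point of the zigzag, with label $0$ and height $vbh$. It can handle a pair of legs in three moves:
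\begin{enumerate}
\item follow the first fraction $p$ of the first leg;
\item fly straight toward the generator until the label has grown by $2(1-p)h$;
\item follow the last fraction $p$ of the second leg.
\end{enumerate}
The first and third moves each raise $Y$ by $vbph$. The second lowers $Y$ by $2(1-p)hv/(v+1)=2vbph$. So $Y$ stays in $[0,2vbh]$ and returns to $vbh$. At least $pN_k-1$ demands are captured on each leg $k$ handled in this way.

Following a whole leg raises $Y$ by $vbh$, and $L=\kappa r\cdot vbh$. Put $\ell=\lfloor\kappa r\rfloor-2$. The vehicle handles pairs of legs until at most $\ell+1$ remain, and it then has room to follow these entirely. Thus leg $k$ is followed entirely whenever $k\leq K<k+\ell$. Since $\prob[K\geq k+\ell]\leq q^{k-1+\ell}$, the expected number of captures per episode is at least
\begin{equation}\label{eq:off}
mM\big(N(1-(1-p)q^\ell)-1\big).
\end{equation}

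\emph{Causal policies.} Fix an episode, and condition on the seed and on the earlier episodes. The motion during this episode then depends only on $K$. In the run with $K=M$, let $p_k$ be the captured fraction of the $mN_k$ demands on the $k$th legs. We claim that
\begin{equation}\label{eq:budget}
\sum_{k=1}^Mp_k\leq p\big(M+(v+1)r\big)+O(N^{-1/2}),
\end{equation}
where the implied constant depends neither on $N$ nor on the trajectories.

To prove this, ignore demands whose arrival time is within $hN^{-1/2}$ of a multiple of $h$. This changes each $p_k$ by $O(N^{-1/2})$. List the remaining captures of one vehicle in time order, and give weight $1/N_k\leq1/N$ to a capture on a $k$th leg.

If consecutive captures lie on different legs, then their positions differ by at least $\sigma h$ or their labels by at least $2hN^{-1/2}$. By~\eqref{eq:label}, this happens $O(N^{1/2})$ times in the episode. The first capture and those following a change of leg thus have total weight $O(N^{-1/2})$.

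Every other capture follows one on the same leg. By Lemma~\ref{lem:cost}, between the two captures $\Theta$ grows by at least $h/p$ times the weight. The total growth of $\Theta$ during $[0,Mh+\tau]$ is at most
\[
Mh+\tau+L=\big(M+(v+1)r\big)h.
\]
Summing the weights over the vehicles and dividing by $m$ proves~\eqref{eq:budget}.

Now let $k\leq M-r$. The fate of every demand on a $k$th leg is decided by time $kh+\tau=(k+r)h$. If $K\geq k+r$, then the arrivals up to that time are the same as for $K=M$, so exactly the fraction $p_k$ is captured. Given $K\geq k$, this event has probability $q^r=z$. The expected number of captures on the $k$th legs is therefore at most
\[
m(N+1)(1-z+zp_k).
\]
For $k>M-r$ we use the bound $m(N+1)$. By~\eqref{eq:budget}, the expected total is at most
\begin{equation}\label{eq:on}
m(N+1)\big(M(1-(1-p)z)+(v+2)r+O(N^{-1/2})\big).
\end{equation}

Divide~\eqref{eq:on} by~\eqref{eq:off}. Let $N\to\infty$, then $M\to\infty$, and finally $r\to\infty$. Since $q^\ell\to z^\kappa$, the quotient tends to the stated ratio.
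\end{proof}

\begin{corollary}[Loss in arbitrarily long environments]\label{cor:gap}
For all $L$, $W$ and $m$,
\begin{align*}
\rho_{\OPT}&<0.9&&\text{if }0<v\leq4,\\
\rho_{\OPT}&\leq1-\frac1v+\frac{2+4\ln v}{v^3}&&\text{if }v\geq2.
\end{align*}
The second bound is less than one for all $v\geq4$.
\end{corollary}
\begin{proof}
For $v\leq4$, take $p=3/4$ and $z=3/5$. Then $\kappa>3$, and the ratio is at most $0.85/0.946<0.9$.

For $v\geq2$, take $p=1-1/v$, so that $\kappa=v^2-1$, and take $z=v^{-2/\kappa}$. The ratio equals
\begin{equation}\label{eq:explicit}
\frac{v-z}{v-v^{-2}}=1-\frac1v+\frac{1-z+(1-1/v)v^{-2}}{v-v^{-2}}.
\end{equation}
Since $1-z\leq(2\ln v)/\kappa$, the last numerator is at most $(1+2\ln v)/(v^2-1)$. Also $(v^2-1)(v-v^{-2})\geq v^3/2$, which gives the second bound. The final assertion holds because $2+4\ln v<v^2$ for $v\geq4$.
\end{proof}

\begin{remark}[The benchmarks differ]\label{rem:differ}
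Take $p=1-1/v$ if $v>1$, and any $p$ if $v=1$. Then $\sigma>1$, so a vehicle on the deadline captures at most one demand from each leg. By~\eqref{eq:off}, $\F(\NCLP)/\F(\OPT)\to0$ as $N\to\infty$. Thus Lemmas~IV.3 and~IV.5 of~\cite{SBB}, which assert that staying on the deadline is optimal, do not hold for general arrivals. The reachability condition used there accounts only for horizontal motion. None of our proofs uses those lemmas.
\end{remark}

\subsection{The Retreat-and-Advance Policy}

Let $v>1$ and $\sigma_*=(1-v^{-2})^{-1/2}$. The Cauchy--Schwarz inequality gives $|\dot X|/\sigma_*+\dot Y/v\leq1$, that is,
\begin{equation}\label{eq:cone}
|\dot X|\leq\sigma_*\dot U.
\end{equation}
This is the classical interception cone of a slower pursuer. Conversely, a vehicle with $\dot Y=1/v$ has $\dot U=\sigma_*^{-2}$, and its horizontal speed may be as large as $1/\sigma_*$. It can therefore trace any $\sigma_*$-Lipschitz path in the $(x,u)$-plane. The following policy alternates this motion with a return toward the generator.

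\begin{algorithm}[h]
\DontPrintSemicolon
\KwAssumes{$v>1$. Put $S=\tau(1-v^{-2})$ and $C=\tau(1+1/v)$.}
Draw $t_0$ uniformly from $[\tau/v,\tau/v+C)$, and put $t_j=t_0+jC$. Move all vehicles to height $vS$, and set $j=0$.\;
At time $t_j$, choose $m$ paths over the labels $[t_j-S,t_j]$ that are $\sigma_*$-Lipschitz, start at the vehicle positions, and together meet the most demands.\;
Trace these paths with $\dot Y=1/v$ for $\tau$ time units.\;
Fly straight toward the generator for $\tau/v$ time units. Increase $j$ by one and go to step 2.\;
\caption{\bf The Retreat-and-Advance (RA) policy}
\end{algorithm}

In step~3 the height grows from $vS$ to $vS+\tau/v=L$, and the label grows from $t_j-S$ to $t_j$. Step~4 restores the height $vS$ at time $t_{j+1}$. Step~2 uses only demands that have arrived, so the policy is feasible and causal.

\begin{theorem}[Lower bound for RA policy]\label{thm:ra}
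If $v>1$, then for every admissible process
\[
\F(\mathrm{RA})\geq\Big(1-\frac1v-\frac{vW}{L}\Big)\F(\OPT).
\]
\end{theorem}
\begin{proof}
We may assume that the factor is positive, so that $S>W$. Fix the arrivals and trajectories attaining $N_{\OPT}(T)$. Call a demand \emph{marked} if it arrives in $[0,T]$ and these trajectories capture it. By~\eqref{eq:cone}, the marked demands lie on $m$ paths that are $\sigma_*$-Lipschitz.

Since $\sigma_*\geq1$, the paths in step~2 could join these paths by label $t_j-S+W$. So the chosen paths meet at least as many demands as there are marked demands with
\[
u\in(t_j-S+W,\,t_j].
\]
The label intervals of different cycles are disjoint. A fixed $u\geq\tau$ lies in one of the displayed intervals with probability
\[
\frac{S-W}{C}=1-\frac1v-\frac WC\geq1-\frac1v-\frac{vW}{L}.
\]
The cycles that involve marked demands end by time $T+3\tau$. The expected number of demands with $u<\tau$ is $\lambda\tau$. Hence
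\[
\E[n_{\mathrm{capt}}(T+3\tau)]\geq\frac{S-W}{C}\,\E[N_{\OPT}(T)]-\lambda\tau.
\]
Dividing by $\lambda T$ and letting $T\to\infty$ gives the result.
\end{proof}

\begin{remark}[Bound comparison]
Corollary~\ref{cor:gap} and Theorem~\ref{thm:ra} prove~\eqref{eq:main2}. In the limit $L/W\to\infty$, Theorem~\ref{thm:ra} and~\eqref{eq:explicit} place $\rho_{\OPT}$ between $0.8$ and $0.832$ for $v=5$, and between $0.9$ and $0.906$ for $v=10$.
\end{remark}

\section{Conclusions}

We bounded the best performance that a randomized causal policy can guarantee over all stationary ergodic arrivals, for any number of vehicles. Against a benchmark on the deadline, and for $v\geq1$, the least relative loss is asymptotic to $vW/(2L)$ as $L/(vW)\to\infty$. The Tilted Longest Path policy attains this rate. Against an unrestricted benchmark, a loss remains at every speed, however long the environment. For fast demands and long environments this loss is close to $1/v$, and the Retreat-and-Advance policy nearly attains it.

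Several questions remain. Our bounds on $\rho_{\OPT}$ are far apart for $v$ near one, and for $v\leq1$ we have given only an upper bound. Both policies are randomized, and we have not determined the best deterministic ratios on worst-case arrival sequences. Finally, smaller losses may be possible when arrivals are independent.

\end{document}
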